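\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\textsf{E}}
\newcommand{\Pp}{\textsf{P}}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Almost isometric ultrametric skeletons]{Almost isometric ultrametric
skeletons in Hilbert space and suprema of canonical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every probability measure on a compact subset of a Hilbert
space has an ultrametric skeleton with distortion $1+\eps$ and exponent of
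order $\eps^2$. In particular, any $n$ points of a Hilbert space contain
$n^{c\eps^2}$ points whose distances are within a factor $1+\eps$ of an
ultrametric. For general metric spaces no such statement holds below
distortion $2$.

We then show that almost ultrametric subsets carry a fixed fraction of the
chaining functional of any family of distances compatible with the Hilbert
norm. Consequently, a Gaussian or Bernoulli process with finite expected
supremum keeps a fraction $c\eps$ of it on a subset whose covariance distance
is within $1+\eps$ of that of a branching random walk. For independent
symmetric coordinates with log-concave tails the fraction is $c\eps^2$. All
these powers of $\eps$ are optimal.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $(X_i)_{i\ge1}$ be independent symmetric random variables of variance
one. They generate the canonical process
\[
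X_t=\sum_{i\ge1}t_iX_i,\qquad t\in T\subset\ell^2,
\]
whose covariance distance is the Euclidean distance. We write
\[
s_X(T):=\E\sup_{t\in T}X_t,
\]
and for infinite $T$ we take the supremum of this quantity over the finite
subsets.

Lower bounds for $s_X(T)$ are usually described by trees. In the Gaussian
case this goes back to Talagrand's majorizing-measure theorem
\cite{tala,talab}. Lata{\l}a \cite{lata} extended the characterization of
$s_X(T)$ to regular log-concave tails, and Bednorz and Lata{\l}a \cite{bl}
settled the Bernoulli case. Arbitrary log-concave tails were treated recently
in \cite{hww2}; see also \cite{bmm}. For regular tails, Hu, Ulyanov and Wang
\cite{huw} expressed $s_X(T)$ through separation trees. Hu, Wang and Wu
\cite{hww} then showed that this representation is a deterministic statement
about an initial distance and a family of distances.

A separation tree only says that different branches are far apart. The model
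behind it is much more rigid. It is a Gaussian branching random walk in which
all leaves have the same variance, such as Derrida's generalized random energy
model \cite{derrida}, and its covariance distance is exactly an ultrametric.
We ask whether every process contains an almost exact copy of this covariance
structure which accounts for its supremum.

Say that a subset $S$ of a metric space is \emph{$D$-ultrametric} if there is
an ultrametric $\rho$ on $S$ such that
\[
d(s,t)\le\rho(s,t)\le D\,d(s,t),\qquad s,t\in S.
\]
Talagrand's proof gives, for a large universal $D$, a $D$-ultrametric subset
which carries a fixed fraction of the Gaussian supremum. Mendel and Naor
\cite{mn2} deduced this from their ultrametric skeleton theorem, which is
valid in every compact metric space. No argument of that generality can bring
$D$ close to $1$. Continuing the work of Bourgain, Figiel and Milman
\cite{bfm}, Bartal, Linial, Mendel and Naor \cite{blmn} found a phase
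transition at $D=2$. Every $n$-point metric space has a $D$-ultrametric subset
of polynomial size if $D>2$, whereas only logarithmic size can be guaranteed if
$D<2$. The same transition occurs for Hausdorff dimension \cite{mn1}.

We show that there is no such transition in Hilbert space, and we find the
exact order of the loss as $D\to1$. Throughout, $H$ is a real Hilbert space,
$\B(x,a)$ is its closed ball, and $0<\eps<1$. The letter $L$ stands for
universal constants, not necessarily equal. We write $a\lesssim b$ for
$a\le Lb$, and $a\asymp b$ when this holds in both directions. A subscript
indicates a parameter on which the constant may depend.

\begin{theorem}\label{m-1}
Let $\mu$ be a Borel probability measure on a compact set $T\subset H$. There
are a compact $(1+\eps)$-ultrametric set $S\subset T$ and a probability
measure $\nu$ on $S$ such that
\begin{equation}\label{eq:skeleton}
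\nu(\B(x,a))\le\bigl(4\mu(\B(x,La))\bigr)^{\eps^2/L},
\qquad x\in H,\ a\ge0.
\end{equation}
In particular, every $n$-point subset of $H$ has a $(1+\eps)$-ultrametric
subset with at least $n^{\eps^2/L}$ points. Every compact subset of $H$ of
finite Hausdorff dimension $\delta$ has a $(1+\eps)$-ultrametric subset of
dimension at least $\eps^2\delta/L$.
\end{theorem}

The dilation of the ball in \eqref{eq:skeleton} does not depend on $\eps$.
The theorem is also not stable under small changes of the metric. Give the
edges of a Ramsey graph length $1$ and the other pairs length $1+2\eps$,
where $\eps\le1/2$. This space is within a factor $1+2\eps$ of a regular
simplex, but its $(1+\eps)$-ultrametric subsets are disjoint unions of cliques
and have polylogarithmic size.

For non-Gaussian processes the supremum is not governed by Euclidean balls,
so Theorem~\ref{m-1} is not sufficient. We use the setting of \cite{hww}, with
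the Hilbert norm as the initial distance. Let $T\subset H$ be finite and let
$r\ge2$. A \emph{compatible family of distances} is a sequence of symmetric
functions $\varphi_j:T\times T\to[0,\infty]$, $j\in\mathbb Z$, which vanish on
the diagonal and satisfy
\begin{gather}
\varphi_j\le\varphi_{j+1},\qquad
\varphi_j(s,t)\le2\bigl(\varphi_{j+1}(s,u)+\varphi_{j+1}(u,t)\bigr),
\label{eq:family}\\
\|s-t\|\le r^{-j}\quad\Longrightarrow\quad\varphi_j(s,t)\le1.
\label{eq:compatible}
\end{gather}
These conditions follow from the basic assumptions of \cite{hww}. The two
additional assumptions on balls made there are not needed.

Put $N_n=2^{2^n}$. An increasing sequence $(\mathcal A_n)_{n\ge1}$ of
partitions of $T$ is admissible if $|\mathcal A_n|\le N_n$. Let $A_n(t)$ be
the set of $\mathcal A_n$ to which $t$ belongs, and put
\[
j_n(A):=\sup\{j\in\mathbb Z:\varphi_j\le2^n\text{ on }A\times A\}.
\]
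With the convention $r^{-\infty}=0$, define
\[
\gamma_\varphi(T):=\diam T+\inf_{(\mathcal A_n)}\ \max_{t\in T}
\sum_{n\ge1}2^nr^{-j_n(A_n(t))},
\]
the infimum being over admissible sequences. Up to a factor $r$, this is the
functional of \cite{hww}.

\begin{theorem}\label{m-2}
Let $\varphi$ be a compatible family of distances on a finite non-empty set
$T\subset H$. There is a $(1+\eps)$-ultrametric set $S\subset T$ such that
\[
\gamma_\varphi(S)\gtrsim_r\eps^2\gamma_\varphi(T).
\]
If, moreover, $\varphi_{j+1}\le r^2\varphi_j$ for all $j$, then $\eps^2$ can
be replaced by $\eps$.
\end{theorem}

Together with the known characterizations of $s_X(T)$, which are recalled in
Section~\ref{sec:examples}, this answers the question above.

\begin{theorem}\label{m-3}
Suppose that the functions $u\mapsto-\log\Pp(|X_i|\ge u)$ are convex, and let
$T\subset\ell^2$ be non-empty with $s_X(T)<\infty$. There is a finite
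$(1+\eps)$-ultrametric set $S\subset T$ such that
\[
s_X(S)\gtrsim\eps^2s_X(T).
\]
For Gaussian and for Bernoulli variables, $S$ can be chosen so that
$s_X(S)\gtrsim\eps\,s_X(T)$.
\end{theorem}

Our last theorem shows that none of the powers of $\eps$ can be improved.

\begin{theorem}\label{m-4}
For every $\eps$ there are arbitrarily large finite sets $T,T'\subset\ell^2$
with the following properties. Every non-empty $(1+\eps)$-ultrametric set
$S\subset T$ satisfies $|S|\le|T|^{L\eps^2}$, and
$s_X(S)\le L\eps\,s_X(T)$ for Gaussian and for Bernoulli variables. Every
non-empty $(1+\eps)$-ultrametric set $S\subset T'$ satisfies
$s_X(S)\le L\eps^2s_X(T')$ for symmetric exponential variables.
\end{theorem}

The geometric input is that a cap of a Euclidean ball lies in a smaller ball.
A ball which is optimal for a trade-off between mass and radius therefore
carries a subgaussian measure, and points sampled from it are almost
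orthogonal. The shrinking of heavy caps was used at a single scale by Andoni
and Razenshteyn \cite{ar} for nearest-neighbor search. The main task here is to
obtain orthogonality at all scales together. Separating consecutive scales by a
factor $\eps$ would lose a logarithm of $1/\eps$. We separate the subgaussian
constants instead. For Theorem~\ref{m-2} we construct a random skeleton which
does not depend on $\varphi$ except through the initial measure.

Section~\ref{sec:prelim} collects the tools. Theorems~\ref{m-1} and~\ref{m-2}
are proved in Sections~\ref{sec:trees} and~\ref{sec:random}.
Section~\ref{sec:examples} treats canonical processes, and
Section~\ref{sec:sharp} proves Theorem~\ref{m-4}.

\section{Classical results and basic lemmas}\label{sec:prelim}

A set $S\subset H$ is $D$-ultrametric if and only if
\begin{equation}\label{eq:chain}
\|t_0-t_k\|\le D\max_{1\le i\le k}\|t_i-t_{i-1}\|
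\qquad\text{for all }t_0,\ldots,t_k\in S.
\end{equation}
For sufficiency, take for $\rho(s,t)$ the infimum of the right-hand side over
all chains from $s$ to $t$.

We shall use the following two theorems. The first is the skeleton theorem
with exponent $1/2$.

\begin{theorem}[Mendel--Naor \cite{mn2}]\label{thm:mn}
There is a universal $D$ with the following property. For every probability
measure $\mu$ on a finite set $T\subset H$, there is a probability measure
$\lambda$ supported on a $D$-ultrametric subset of $T$ such that
$\lambda(\B(t,a))\le\mu(\B(t,La))^{1/2}$ for all $t\in T$ and $a\ge0$.
\end{theorem}

\begin{theorem}[Beckner \cite{beckner}]\label{thm:beckner}
Equip $\{-1,1\}^d$ with the uniform probability measure, and let $1<p\le2$.
The integral operator with kernel
$\prod_{k\le d}(1+\mathrm i\sqrt{p-1}\,x_ky_k)$ is a contraction from complex
$L^p$ to $L^{p/(p-1)}$.
\end{theorem}

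The next lemma is the source of orthogonality.

\begin{lemma}\label{lem:flat}
Let $\lambda$ be a measure on a finite set $I$. Let $y_i\in H$ and $c_i\ge0$
for $i\in I$, and put
\[
I(x,R):=\{i\in I:\|y_i-x\|^2+c_i\le R^2\}.
\]
Fix $\sigma>0$ and $0<m\le\lambda(I)$. Among the pairs $(x,R)$ with
$\lambda(I(x,R))\ge m$, the quantity $\lambda(I(x,R))e^{-R^2/\sigma^2}$
attains its maximum at a pair with $x\in\conv\{y_i\}$. For this pair, the set
$J=I(x,R)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $I=I(x_0,R_0)$, then $R\le R_0$ and
$\lambda(J)\ge\lambda(I)e^{-(R_0^2-R^2)/\sigma^2}$.
\item For every unit vector $v$ and every $u\ge0$, each of the sets
\[
\{i\in J:\langle y_i-x,v\rangle\ge u\sigma\},\qquad
\{i\in J:\|y_i-x\|^2+c_i\le R^2-u^2\sigma^2\}
\]
has measure either less than $m$ or at most $e^{-u^2}\lambda(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Projecting $x$ onto $\conv\{y_i\}$ does not increase any $\|y_i-x\|$. Since
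this convex hull is compact and $I$ has finitely many subsets, the maximum is
attained there. Comparison with $(x_0,R_0)$ gives (i). If $i$ belongs to the
first set in (ii), then
\[
\|y_i-x-u\sigma v\|^2+c_i\le R^2-u^2\sigma^2.
\]
Thus each set in (ii), when non-empty, is contained in some $I(x',R')$ with
$R'^2=R^2-u^2\sigma^2$. If its measure is at least $m$, compare $(x,R)$ with
$(x',R')$.
\end{proof}

We also need to recover $\gamma_\varphi$ from a single measure. Let $\varphi$
be a compatible family on a finite set $T$ of diameter $\Delta>0$, and let
$j_0$ be the integer with $\Delta\le r^{-j_0}<r\Delta$. Put
$\B_j(t,c)=\{s\in T:\varphi_j(s,t)\le c\}$. For a probability measure $\mu$
with support $T$, define
\[
k_n^\mu(t):=\sup\{j:\mu(\B_j(t,2^n))\ge N_n^{-1}\},\qquad
a_n^\mu(t):=r^{-k_n^\mu(t)},\qquad
I_\mu(t):=\sum_{n\ge1}2^na_n^\mu(t).
\]
By \eqref{eq:compatible}, $k_n^\mu\ge j_0$, and so $a_n^\mu\le r\Delta$. The
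following proposition is a version of Fernique's convexity argument, as used
in \cite{bm,talab}. We include the proof because \eqref{eq:family} is slightly
weaker than the usual assumption.

\begin{proposition}\label{prop:measure}
For every such $\mu$ we have
$\|I_\mu\|_{L^2(\mu)}\lesssim_r\gamma_\varphi(T)$. For some such $\mu$ we have
\[
\gamma_\varphi(T)\lesssim_r\Delta+\int I_\mu\,d\mu.
\]
\end{proposition}

\begin{proof}
Let $(\mathcal A_n)$ be admissible. If $\mu(A_n(t))\ge N_{n+1}^{-1}$, then
$a_{n+1}^\mu(t)\le r^{-j_n(A_n(t))}$. The remaining points have measure at
most $N_n^{-1}$, and $\sum_n2^nN_n^{-1/2}<\infty$. This proves the first
assertion.

We next show that
\begin{equation}\label{eq:gamma-measure}
\gamma_\varphi(T)\lesssim_r\Delta+\max_TI_\mu.
\end{equation}
Fix $n$, and divide $T$ into at most $2n+1$ classes according to the value $j$
of $\min(k_n^\mu(t),j_0+2n)$. In each class choose a maximal disjoint family
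of balls $\B_j(t,2^n)$. It has at most $N_n$ members. Assign each point of the
class to a member which meets its own ball. This gives a partition
$\mathcal B_n$ with at most $(2n+1)N_n\le N_{n+1}$ sets. By
\eqref{eq:family}, $\varphi_{j-2}\le2^{n+4}$ on each of them. Let
$\mathcal A_{n+4}$ be the common refinement of
$\mathcal B_1,\ldots,\mathcal B_n$, and let the first four partitions be
trivial. This sequence is admissible and proves \eqref{eq:gamma-measure}.

Put $W=\sup_\mu\int I_\mu\,d\mu$. For any probability measure $\lambda$ on
$T$, its average $\mu$ with the uniform measure satisfies
$\int I_\mu\,d\lambda\le2W$. The separation theorem in $\mathbb R^T$ therefore
gives a convex combination with $\sum_ic_iI_{\mu_i}\le2W+\Delta$ on $T$. Put
$\bar\mu=\sum_ic_i\mu_i$. If $r^{-j}\ge2\sum_ic_ia_n^{\mu_i}(t)$, then
Markov's inequality gives $\bar\mu(\B_j(t,2^n))\ge(2N_n)^{-1}$. Hence
$a_{n+1}^{\bar\mu}\le2r\sum_ic_ia_n^{\mu_i}$, and
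$I_{\bar\mu}\lesssim_r\Delta+W$. Apply \eqref{eq:gamma-measure} to $\bar\mu$.
\end{proof}

\section{Pruning of trees and the proof of Theorem~\ref{m-1}}
\label{sec:trees}

In this section a tree is a finite rooted tree whose leaves are distinct
points of $H$. A node is identified with the set of leaves below it.

\subsection{The pruning}

Fix $0<\kappa\le1/2$ and put
\[
\Lambda:=L\kappa^{-4}\eps^{-2},
\]
with $L$ sufficiently large. Suppose that every non-terminal node $A$ has a
\emph{scale} $\Delta_A\ge\diam A$ and has $M_A\ge2$ children at mutual
distance at least $\kappa\Delta_A$. Put
\[
\sigma_A:=\frac{\Delta_A}{\sqrt{\log M_A}},\qquad
b_A:=\max\bigl(2,\lfloor M_A^{1/\Lambda}\rfloor\bigr).
\]
Call $A$ \emph{wide} if $\log M_A\ge\Lambda$, and \emph{narrow} otherwise.
Thus $b_A=2$ for a narrow node.

\begin{proposition}\label{prop:prune}
Suppose that every non-terminal child $B$ of a node $A$ satisfies
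\begin{equation}\label{eq:decay}
\Delta_B\le\frac{\Delta_A}2,\qquad
\sigma_B\le\frac12\min\Bigl(\sigma_A,\frac{\Delta_A}{\sqrt\Lambda}\Bigr),
\qquad
\Delta_B\le\kappa\Delta_A\ \text{ if $A$ is narrow}.
\end{equation}
Then there is a subtree with the same root which keeps exactly $b_A$ children
of each of its non-terminal nodes $A$, and whose set of leaves $S$ is
$(1+\eps)$-ultrametric.
\end{proposition}

\begin{proof}
\emph{Centers.} Starting from the leaves, we define $x_A\in\conv A$ and
$R_A\ge0$ for every node. For a leaf $t$, they are $t$ and $0$. For a
non-terminal node $A$, apply Lemma~\ref{lem:flat} to the counting measure on
its children, with $y_B=x_B$, $c_B=R_B^2$, $m=1$ and $\sigma=2\sigma_A$.
Denote the result by $x_A$, $R_A$ and $J_A$. By induction,
Lemma~\ref{lem:flat}(i) applies with any $x_0\in A$ and $R_0^2=2\Delta_A^2$.
Hence
\[
R_A^2\le2\Delta_A^2,\qquad|J_A|\ge\sqrt{M_A}.
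\]
For $B\in J_A$ put $u_B=x_B-x_A$. Then $\|u_B\|\le\Delta_A$ and $R_B\le R_A$.

\emph{Selection.} We treat the kept non-terminal nodes in non-increasing order
of $\sigma_A$. By \eqref{eq:decay}, a parent comes before its children. When
$A$ is treated, we choose $b_A$ distinct members of $J_A$, one at a time. Each
new member $B$ is required to satisfy
\begin{equation}\label{eq:shell}
R_A^2-16\sigma_A^2\le\|u_B\|^2+R_B^2\le R_A^2
\end{equation}
and one condition for every non-root node $B'$ chosen earlier. Let $A'$ be the
parent of $B'$, and let $P$ be the smallest node containing $A$ and $A'$.
Suppose that $A$ and $A'$ are $p$ and $q$ generations below $P$. Let $\Pi$ be
the product of the numbers $b_C$ over the nodes $C$ from $P$ to $A'$, both
included. The condition is
\begin{equation}\label{eq:orth}
|\langle u_B,u_{B'}\rangle|\le2\sigma_A\|u_{B'}\|\sqrt{\log\Pi+p+q+4}.
\end{equation}

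For fixed $p$ and $q$, the sum of $1/\Pi$ over the nodes $B'$ is at most one.
By Lemma~\ref{lem:flat}(ii), the two requirements exclude at most a fraction
\[
e^{-4}+2\sum_{p,q\ge0}e^{-p-q-4}<\frac14
\]
of $J_A$. At most $b_A-1\le|J_A|/2$ members have been used already. The choice
is therefore possible.

\emph{Distances.} Let $s,t\in S$ be distinct, and let $Q$ be the smallest node
containing both. Let $B_s$ and $B_t$ be the children of $Q$ containing them.
Then $s-t$ is a signed sum of the vectors $u_B$ along the two branches from
$Q$ to $s$ and $t$. Consider two distinct nodes $B,B'$ on these branches,
strictly below $Q$, where $B$ was chosen later. Their parents satisfy
$\sigma_A\le\sigma_{A'}$. From now on count $p$ and $q$ from $Q$, which can
only increase them. For every node $C$ occurring in $\Pi$,
\[
\log b_C\le1+\frac{\Delta_C^2}{\Lambda\sigma_C^2}
\le1+\frac{\Delta_C^2}{\Lambda\sigma_{A'}^2}.
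\]
The scales decrease geometrically, and $\|u_{B'}\|\le2^{-q}\Delta_Q$. Thus
\eqref{eq:orth} gives
\begin{equation}\label{eq:cross}
|\langle u_B,u_{B'}\rangle|\le L2^{-q}\Delta_Q
\Bigl(\sigma_A\sqrt{p+q+1}
+\frac{\Delta_Q}{\sqrt\Lambda}\,\frac{\sigma_A}{\sigma_{A'}}\Bigr).
\end{equation}
Unless $\{B,B'\}=\{B_s,B_t\}$, we have $p\ge1$ and
$\sigma_A\le2^{-p}\Delta_Q/\sqrt\Lambda$. For fixed $B'$, the ratios
$\sigma_A/\sigma_{A'}\le1$ have sum at most $4$, because $\sigma$ decreases at
least by half at each step of each branch. Hence the sum of \eqref{eq:cross}
over all pairs other than $\{B_s,B_t\}$ is at most $L\Delta_Q^2/\sqrt\Lambda$.

Summing \eqref{eq:shell} along the branches below $B_s$ and $B_t$, we obtain
\begin{equation}\label{eq:dist1}
\|s-t\|^2=\|u_{B_s}-u_{B_t}\|^2+R_{B_s}^2+R_{B_t}^2
+O\bigl(\Delta_Q^2/\sqrt\Lambda\bigr).
\end{equation}
Using also \eqref{eq:shell} and \eqref{eq:cross} for $B_s$ and $B_t$, we get
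\begin{equation}\label{eq:dist2}
\|s-t\|^2=2R_Q^2+O\bigl(\Delta_Q^2/\sqrt\Lambda+\sigma_Q\Delta_Q\bigr).
\end{equation}
The implied constants are universal.

We claim that any distinct $s',t'\in S\cap Q$ satisfy
\begin{equation}\label{eq:dist3}
\|s'-t'\|^2\le\|s-t\|^2+L\Delta_Q^2/\sqrt\Lambda.
\end{equation}
Let $Q'\subset Q$ be the smallest node containing $s'$ and $t'$. If $Q$ is
wide, then $R_{Q'}\le R_Q$ and
$\sigma_{Q'}\le\sigma_Q\le\Delta_Q/\sqrt\Lambda$, so \eqref{eq:dist2} applies
to both pairs. If $Q$ is narrow and $Q'=Q$, we use \eqref{eq:dist1}, since
only two children of $Q$ were kept. If $Q$ is narrow and $Q'\ne Q$, then
$\|s'-t'\|\le\kappa\Delta_Q\le\|s-t\|$. This proves the claim.

Since $\|s-t\|\ge\kappa\Delta_Q$, \eqref{eq:dist3} and the choice of $\Lambda$
give
\[
\|s-t\|\le\diam(S\cap Q)\le(1+\eps)\|s-t\|.
\]
The middle term, as a function of $(s,t)$, is an ultrametric.
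\end{proof}

\subsection{Proof of Theorem~\ref{m-1}}

We construct a tree satisfying \eqref{eq:decay} from stars and combs. The
alternative between these two shapes is familiar from \cite{blmn2}. We use the
following fact: if finitely many numbers in $[0,1/2]$ have sum one, then
\begin{equation}\label{eq:pigeon}
\text{for some $M\ge2$, at least $M$ of them are at least }1/(2M^2).
\end{equation}
Otherwise their sum would be at most $\frac12+\sum_{M\ge2}(2M^2)^{-1}<1$.

\begin{proof}[Proof of Theorem~\ref{m-1}]
Suppose first that $T$ is finite. Let $\lambda$ be given by
Theorem~\ref{thm:mn}, and let $\rho$ be the corresponding ultrametric on its
support. A \emph{cell} of scale $\Delta(E)=2^{-j}$ is a closed $\rho$-ball $E$
of radius $2^{-j}$, $j\in\mathbb Z$. Cells of different scales are regarded as
different. The \emph{subcells} of $E$ are the cells of scale $\Delta(E)/2$
contained in $E$. Their mutual distances are at least $\kappa\Delta(E)$, where
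$\kappa=2^{-\ell}\le1/(2D)$ is universal. Choose a subcell $E^*$ of largest
measure and put
\[
g(E):=\log\frac{\lambda(E)}{\lambda(E^*)}.
\]

\emph{One step of the construction.} A \emph{start} is a cell $E$ together
with a number $\tau$ such that
\begin{equation}\label{eq:start}
10\Delta(E)^2\le\tau^2(1+g(E)).
\end{equation}
The first start is a cell of full measure, with $\tau=\infty$.

Given a start, consider $E$ and those of its descendants which have measure
greater than $\lambda(E)/2$. They form a chain, called the \emph{spine}. If
the spine is infinite, it shrinks to a point, which we make a leaf. Otherwise
consider the subcells of spine cells which are not themselves on the spine.
They partition $E$. By \eqref{eq:pigeon}, we can choose $M\ge2$ of them, each
of measure at least $\lambda(E)/(2M^2)$. Call these the \emph{teeth}, and put
$G=\max(\log M,\Lambda)$. For a tooth $F$, put $F_0=F$ and $F_{i+1}=F_i^*$.

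We now create one or more nodes and attach to them some cells, called
\emph{exits}. The construction will be continued inside each exit.

\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that $g(F_i)>3G$ for some tooth $F$ and some $i<\ell$. Take the
least such $i$ for this tooth. By \eqref{eq:pigeon}, $F_i$ has $M'$ subcells
of measure at least $\lambda(F_i)/(2M'^2)$. Since $2M'^2\ge e^{3G}$, we have
$\log M'\ge G$. Create one node of scale $\Delta(F_i)$ with these subcells as
exits. This node is wide. Replace $G$ by $\log M'$.

\item Suppose that (a) does not apply, and that at least $\sqrt M$ teeth are
subcells of the same spine cell. Create one node with the scale of that cell.
Its exits are the cells $F_\ell$ coming from these teeth.

\item Otherwise the teeth are subcells of $m>\sqrt M$ different spine cells.
Keep one tooth for each of these cells, ordered by decreasing scale. Put
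$\ell'=\lceil\log_2(3\sqrt\Lambda/\kappa)\rceil$. Among the first $m-1$ teeth
retain those numbered $1,1+\ell',1+2\ell',\ldots$, and retain also the last
tooth. This leaves $b\ge2$ teeth, with $m\le\ell'b$. The exits are their cells
$F_\ell$. Create a chain of $b-1$ binary nodes. The $i$-th node has the scale
of the parent cell of the $i$-th retained tooth, and separates the $i$-th exit
from all later ones.
\end{enumerate}

In cases (a) and (b), put $b=b_A$, where $A$ is the node created. In all three
cases, $b$ is the number of exits which will survive pruning, and
\begin{equation}\label{eq:budget}
G\le L\Lambda\log b.
\end{equation}
Since $\ell$ is universal, every exit has measure at least
$\lambda(E)e^{-LG}$.

For an exit attached to a node $A$, put $\tau'=\Delta_A/(2\sqrt G)$. Pass
repeatedly to the heaviest subcell until \eqref{eq:start} holds with $\tau'$.
The resulting cell $E'$, with $\tau'$, is a new start. Each cell $C$ passed
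over satisfies $g(C)\le40G\Delta(C)^2/\Delta_A^2$, and these bounds have sum
at most $LG$. By \eqref{eq:budget},
\begin{equation}\label{eq:mass}
\lambda(E')\ge\lambda(E)e^{-LG}\ge\lambda(E)b^{-1/\theta},
\qquad\theta:=\frac1{L\Lambda}.
\end{equation}
Each new start is a proper subset of the preceding one, so the construction
ends with a finite tree.

\emph{Verification of \eqref{eq:decay}.} The first node $A$ created from a
start $(E,\tau)$ satisfies $\sigma_A\le\tau$. Indeed, if $g(E)<\log2$, this
follows from \eqref{eq:start} and $\sigma_A^2\le\Delta(E)^2/\log2$. If
$g(E)\ge\log2$, the spine consists of $E$ alone. Then $2M^2\ge e^{g(E)}$, so
$1+g(E)\le5\log M$. Case (c) cannot occur, and $\log M_A\ge\frac12\log M$.
Again \eqref{eq:start} gives $\sigma_A\le\tau$.

Every node $A$ created in a step has $G\ge\max(\log M_A,\Lambda)$. Hence the
choice of $\tau'$ gives the second inequality in \eqref{eq:decay} for children
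coming from exits. An exit has scale at most $\Delta_A/2$, and at most
$\kappa\Delta_A$ in cases (b) and (c). For consecutive binary nodes in (c),
all three inequalities follow from the choice of $\ell'$.
Proposition~\ref{prop:prune} now gives a $(1+\eps)$-ultrametric set $S$.

\emph{The measure.} Give mass one to the first start. At each step divide the
mass equally among the $b$ surviving exits. This defines a probability measure
$\nu$ on $S$. By \eqref{eq:mass}, $\nu(E)\le\lambda(E)^\theta$ for every start
$E$.

For a cell $C$, let $C^+$ be the cell of scale $\Delta(C)/\kappa$ containing
it. We claim that
\begin{equation}\label{eq:cells}
\nu(C)\le\bigl(2\lambda(C^+)\bigr)^\theta.
\end{equation}
We may assume that $C$ meets $S$ and is not of full measure. Let $E$ be the
last start which is $C$ or an ancestor of $C$. If $C$ is on the spine of $E$,
or is one of $F_0,\ldots,F_i$ in case (a), then
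$\lambda(C^+)\ge\lambda(E)/2$. Otherwise $C$ contains a new start $E'$ with
$S\cap C\subset E'$, so $\nu(C)\le\lambda(E')^\theta$. In both cases
\eqref{eq:cells} follows.

Let $a>0$ and $s\in S\cap\B(x,a)$. The set $S\cap\B(x,a)$ lies in a cell $C$
of scale at most $4Da$, and $C^+\subset\B(s,La)$. Theorem~\ref{thm:mn} and
\eqref{eq:cells} give \eqref{eq:skeleton} with exponent $\theta/2$. The case
$a=0$ follows by a limit.

\emph{The general case.} For compact $T$, push $\mu$ forward to a finite
$1/k$-net, moving points by at most $1/k$, and obtain $S_k$ and $\nu_k$. Along
a subsequence, $S_k\to S$ in the Hausdorff distance and $\nu_k\to\nu$ weakly.
Condition \eqref{eq:chain} passes to the limit. For every $\eta>0$,
\[
\nu(\B(x,a))\le\liminf_k\nu_k(\B(x,a+\eta))
\le\bigl(4\mu(\B(x,L(a+\eta)+\eta))\bigr)^{\theta/2}.
\]
Let $\eta\downarrow0$.

For the uniform measure on $n$ points, \eqref{eq:skeleton} with $a=0$ gives
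$|S|\ge(n/4)^{\eps^2/L}$. This proves the second assertion for $n\ge16$, and
at most two points suffice for smaller $n$. For the last assertion, take for
$\mu$ a Frostman measure of exponent $\delta/2$ \cite[Chapter~8]{mattila}, and
apply the mass distribution principle to $\nu$.
\end{proof}

In the next section we also need control of the diameter.

\begin{corollary}\label{cor:ramsey}
Let $0<\alpha<1$, and let $F\subset\B(x,R)$ have $M$ points, where
$\log M\ge L\alpha^{-2}$. Then $F$ has a $(1+\alpha)$-ultrametric subset $S$
with $|S|\ge M^{\alpha^2/L}$ and $(\diam S)^2\le2(1+\alpha)R^2$.
\end{corollary}

\begin{proof}
If some ball of radius $R/2$ contains at least $\sqrt M$ points of $F$, apply
Theorem~\ref{m-1} to these points. Otherwise apply Lemma~\ref{lem:flat} to the
counting measure, with $c_i=0$, $m=1$ and $\sigma^2=2R^2/\log M$. It gives a
ball $\B(x',R')$ containing at least $\sqrt M$ points, so $R/2<R'\le R$.
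Choose points $t$ of $F$ in this ball successively, requiring
\[
\|t-x'\|^2\ge R'^2-4\sigma^2,\qquad
|\langle t-x',s-x'\rangle|\le\alpha R'^2/10
\]
for all earlier points $s$. After $b$ choices, the excluded fraction is at
most $e^{-4}+2bM^{-\alpha^2/800}$. We thus obtain at least
$M^{\alpha^2/1600}$ points. Their squared distances lie between
$2(1-\alpha/5)R'^2$ and $2(1+\alpha/10)R'^2$.
\end{proof}

\section{Random skeletons and the proof of Theorem~\ref{m-2}}
\label{sec:random}

The next theorem replaces the balls in \eqref{eq:skeleton} by sets of
arbitrary shape, provided that they contain a very small ball.

\begin{theorem}\label{thm:random}
Let $T\subset H$ be finite, of diameter $\Delta>0$. Let $\mu$ be a probability
measure with support $T$, and let $0<\beta<1$. There is a random measure $\nu$
on $T$, of total mass at most one, with the following properties.
\begin{enumerate}[label=(\roman*)]
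\item The support of $\nu$ is always $(1+\eps)$-ultrametric or empty.
\item $\E\nu\le\mu$ and $\E\nu(T)\ge1-\beta$.
\item Let $h\ge L\eps^{-2}\log(2/\beta)$ and $t\in T$. If
$T\cap\B(t,\Delta h^{-2})\subset U\subset T$ and $\mu(U)\le e^{-h}$, then
\[
\E\bigl[\nu(\{t\})\nu(U)\bigr]\le2\mu(\{t\})e^{-\eps^2h/L}.
\]
\end{enumerate}
\end{theorem}

Assume that $\Delta=1$. Choose successively
\[
\alpha=\eps/L,\qquad\theta=\alpha^2/L,\qquad h_0=L\theta^{-1}\log(2/\beta),
\]
each constant being sufficiently large. Put
\[
h_n=16^nh_0,\qquad\eta_n=h_n^{-6},\qquad m_n=e^{-10h_n},\qquad
b_n=\lceil e^{\theta h_n}\rceil.
\]
We write $\mu_A$ for $\mu$ conditioned on $A$, and $\rad A$ for the least
radius of a ball containing $A$.

\subsection{A sequence of partial partitions}

The radii in the following construction need not decrease geometrically. We
therefore bound each subgaussian constant in terms of the decrease of the
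squared radius, so that the errors can be summed along a branch.

At level $n$ we are given at most $e^{11h_n/16}$ disjoint \emph{blocks}. Each
block $P$ carries a number $\bar q\le2$ with $(\rad P)^2\le\bar q$. At level
$0$ the only block is $T$, with $\bar q=1$.

From each block remove \emph{cells} one after another, until the remaining
mass is less than $m_n$. A cell is a subset of the remaining set which has
mass at least $m_n$, has the least radius among such subsets, and is minimal
under inclusion. For $q\in\eta_n\mathbb Z$, the cells of the block whose
squared radii lie in $[q,q+\eta_n)$ form a \emph{stratum}. Thus
$0\le q\le\bar q$. Every subset of the stratum with mass at least $m_n$ has
squared radius at least $q$, since it was available when the first cell of the
stratum was removed. If $q>0$, minimality shows that each cell of the stratum
has mass at most $2m_n$. There are at most $e^{12h_n/16}$ strata in total.

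For each stratum put
\[
w=\bar q-q+\eta_n,\qquad\sigma^2=16w/h_n.
\]
As long as its remaining part $Z$ has mass at least $e^{-13h_n/16}$, apply
Lemma~\ref{lem:flat} to $\mu$ on $Z$, with $c_i=0$ and $m=m_n$. The resulting
ball satisfies $q\le R^2\le\bar q$ and $\mu(Z\cap\B(x,R))\ge e^{-14h_n/16}$.
Remove from $Z$ the set
\[
A=\{t\in Z:R^2-\sigma^2<\|t-x\|^2\le R^2\}.
\]
By Lemma~\ref{lem:flat}(ii), it has at least half the mass of
$Z\cap\B(x,R)$. These sets are the \emph{nodes} of level $n$. We denote their
parameters by $x_A,R_A,q_A,\bar q_A,w_A,\sigma_A$. We have
$\mu(A)\ge e^{-h_n}$ and, for every unit vector $v$,
\begin{equation}\label{eq:subg}
\mu_A\{t:|\langle t-x_A,v\rangle|>u\sigma_A\}\le4e^{-u^2},
\qquad0\le u\le\sqrt{h_n}.
\end{equation}

The blocks of level $n+1$ are the non-empty intersections of a node $A$ with a
cell of level $n$. Such a block carries $\bar q=q_A+\eta_n$. There are at most
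$e^{h_n}/m_n=e^{11h_{n+1}/16}$ blocks, and $\bar q\le1+\sum_l\eta_l\le2$, so
the construction continues. The mass left outside the nodes at level $n$ is at
most $2e^{-h_n/16}$. From some level on, the nodes are singletons $\{t\}$ with
center $t$, and no longer change. Nodes of different levels are regarded as
different.

Let $B$ be a child of a node $A$ of level $n$, and put
\[
u_B:=x_B-x_A,\qquad z_B:=\sqrt{w_A+w_B}.
\]
Note that $\sigma_B\le\alpha4^{-n}\sqrt{w_B}$. By \eqref{eq:subg}, there is
$t\in B$ with $|\langle t-x_B,u_B\rangle|\le2\sigma_B\|u_B\|$. Expanding
$\|t-x_A\|^2\le R_A^2$ gives
\[
\|u_B\|^2+R_B^2\le R_A^2+\sigma_B^2+4\sigma_B\|u_B\|.
\]
Since $R_A^2-R_B^2\le\bar q_A-q_B\le z_B^2$, it follows that
\begin{equation}\label{eq:increment}
\|u_B\|\le Lz_B,\qquad\|u_B\|^2+R_B^2\le R_A^2+L\alpha z_B^2.
\end{equation}

Call $A$ \emph{active} if $q_A\ge h_n^{-5}$. If $A$ is active and
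$B_0\supset B_1\supset\cdots$ is a branch starting at a child of $A$, then
the sum of the $w_{B_i}$ telescopes:
\begin{equation}\label{eq:telescope}
\sum_{i\ge0}w_{B_i}\le q_A+2\eta_n\le2q_A,\qquad
\sum_{i\ge1}z_{B_i}^2\le4q_A.
\end{equation}

\subsection{The random selection}

Let $A$ be an active node of level $n$. For distinct children $B,B'$ put
\[
d(B,B')^2:=\|x_B-x_{B'}\|^2+R_B^2+R_{B'}^2.
\]
This is the distance between the points $x_B+R_Be_B$ in a larger Hilbert
space, where the $e_B$ are orthonormal and orthogonal to $H$. Call a family of
$b_n$ children \emph{good} if it is $(1+\alpha)$-ultrametric for $d$ and its
distinct members satisfy
\begin{equation}\label{eq:good}
\frac{q_A}4\le d(B,B')^2\le2(1+\alpha)\max_C\bigl(\|u_C\|^2+R_C^2\bigr),
\qquad|R_B^2-R_{B'}^2|\le\alpha q_A.
\end{equation}
The maximum is over all children $C$ of $A$.

\begin{lemma}\label{lem:good}
Every family of children of $A$ with total $\mu_A$-measure at least $e^{-h_n}$
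contains a good family.
\end{lemma}

\begin{proof}
The children $B'\ne B$ with $d(B,B')^2<q_A/4$ lie in a ball of radius less
than $\sqrt{q_A}$ around $x_B$. Their total $\mu$-measure is therefore less
than $m_n$. Also $\mu(B)\le2m_n$. The given family has $\mu$-measure at least
$e^{-2h_n}$, so a greedy choice gives $e^{8h_n}/3$ members satisfying the
first inequality in \eqref{eq:good}. Since $R_B^2\le2q_A$, at least $e^{h_n}$
of them have $R_B^2$ in one interval of length $\alpha q_A$. Apply
Corollary~\ref{cor:ramsey} to the corresponding points $x_B+R_Be_B$, with the
ball centered at $x_A$.
\end{proof}

Start with the weights $\mu_A(B)$ on the children of $A$. While the remaining
weight is at least $e^{-h_n}$, choose a good family in its support and
subtract the largest possible multiple of the uniform probability measure on
that family. The support decreases at each step. Taking the multiples as
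probabilities, we obtain a random family $\mathcal G_A$, either good or empty,
such that
\begin{equation}\label{eq:marginal}
\frac{\Pp(B\in\mathcal G_A)}{b_n}\le\mu_A(B),\qquad
\sum_B\Bigl(\mu_A(B)-\frac{\Pp(B\in\mathcal G_A)}{b_n}\Bigr)\le e^{-h_n}.
\end{equation}

We now select nodes and give them weights $\omega$. Select at most one node of
level $0$, choosing $A$ with probability $\mu(A)$, and give it weight one.
Below a selected active node $A$ of level $n$, select the members of
$\mathcal G_A$ and give each of them weight $\omega(A)/b_n$. Below a selected
inactive node $A$, select at most one child, choosing $B$ with probability
$\mu_A(B)$, and give it weight $\omega(A)$. The choices at different nodes are
independent. Unselected nodes have weight zero.

The weights of each level have sum at most one, and $\E\omega(A)\le\mu(A)$.
The number of selected nodes of levels at most $l+1$ does not exceed
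$2b_0\cdots b_l\le e^{2\theta h_l}$.

For $0\le l\le n$ put $v_{l,n}=(6\theta h_l4^{n-l})^{1/2}\le\sqrt{h_n}$. Let
$B$ be a selected child of a node $A$ of level $n$. Call $B$ \emph{bad} if
there are $l\le n$ and selected nodes $P,P'$ of levels at most $l+1$, neither
of them a child of $A$, such that $y=x_P-x_{P'}$ satisfies
\[
|\langle u_B,y\rangle|>(v_{l,n}\sigma_A+2\sigma_B)\|y\|.
\]
Thus, if $B$ is not bad, all such vectors $y$ satisfy
\begin{equation}\label{eq:notbad}
|\langle u_B,y\rangle|\le L\alpha2^{-(n-l)}z_B\|y\|.
\end{equation}
Finally, let $\nu(\{t\})$ be the eventual weight of the singleton node $\{t\}$
if this node exists and no node containing $t$ is bad. Otherwise put
$\nu(\{t\})=0$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Proof of (ii).} Clearly $\E\nu\le\mu$. Fix a selected node $A$ of level
$n$, and condition on all choices down to level $n+1$ except the choice made
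at $A$. The vectors $y$ above are then fixed. If a child $B$ fails the
condition for a given $y$, then by \eqref{eq:subg} for $B$, at least half of
its mass satisfies $|\langle t-x_A,y\rangle|>v_{l,n}\sigma_A\|y\|$. By
\eqref{eq:subg} for $A$, these children have $\mu_A$-measure at most
$8\exp(-v_{l,n}^2)$. Using \eqref{eq:marginal}, the expected weight of the bad
children of $A$ is at most
\[
8\omega(A)\sum_{l\le n}e^{4\theta h_l-v_{l,n}^2}
\le16\omega(A)\exp(-2\theta h_04^n).
\]
Adding the mass left outside the nodes and the deficit in \eqref{eq:marginal},
we get
\[
1-\E\nu(T)\le\sum_{n\ge0}
\bigl(2e^{-h_n/16}+e^{-h_n}+16\exp(-2\theta h_04^n)\bigr)\le\beta.
\]

\emph{Proof of (i).} Let $S$ be the support of $\nu$, and let $s,t\in S$ be
distinct. The last node $A$ containing both is active. Let
$B_0\supset B_1\supset\cdots$ and $B_0'\supset B_1'\supset\cdots$ be the
branches from its children to $s$ and $t$, and put $y=x_{B_0}-x_{B_0'}$. By
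\eqref{eq:notbad} and \eqref{eq:increment}, for $i,k\ge1$,
\[
|\langle u_{B_i},y\rangle|\le L\alpha2^{-i}z_{B_i}\|y\|,\qquad
|\langle u_{B_i},u_{B_k'}\rangle|\le L\alpha2^{-|i-k|}z_{B_i}z_{B_k'}.
\]
The first bound also holds for the second branch. Now
$s-x_{B_0}=\sum_{i\ge1}u_{B_i}$, and similarly for $t$. The Cauchy--Schwarz
inequality and \eqref{eq:telescope} show that the three vectors
\[
y,\qquad s-x_{B_0},\qquad t-x_{B_0'}
\]
have mutual inner products of modulus at most
$L\alpha(q_A+\sqrt{q_A}\|y\|)$. Moreover, $\|s-x_{B_0}\|^2$ differs from
$R_{B_0}^2$ by at most $\sigma_{B_0}^2\le2\alpha q_A$, and likewise for $t$.
Since $d(B_0,B_0')^2\ge q_A/4$, we conclude that
\begin{equation}\label{eq:outer}
(1-L\alpha)d(B_0,B_0')\le\|s-t\|\le(1+L\alpha)d(B_0,B_0').
\end{equation}

Next let $s',t'\in S\cap B_0$ be distinct. Apply \eqref{eq:outer} and
\eqref{eq:good} at the last node containing both. Then iterate the second
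inequality of \eqref{eq:increment} up to $B_0$, using \eqref{eq:telescope}.
This gives
\[
\|s'-t'\|^2\le2(1+L\alpha)(R_{B_0}^2+L\alpha q_A).
\]
On the other hand, $d(B_0,B_0')^2\ge\max(2R_{B_0}^2-\alpha q_A,\,q_A/4)$ by
\eqref{eq:good}. Hence
\begin{equation}\label{eq:inner}
\diam(S\cap B_0)\le(1+L\alpha)\|s-t\|.
\end{equation}

We verify \eqref{eq:chain}. Take a non-constant chain in $S$, and let $A$ be
the last node containing all of it. If its endpoints lie in different children
of $A$, use \eqref{eq:outer} and the fact that $\mathcal G_A$ is
$(1+\alpha)$-ultrametric. If they lie in the same child, some step leaves that
child, and \eqref{eq:inner} applies to this step. Thus $S$ is
$(1+L\alpha)$-ultrametric, and (i) follows from the choice of $\alpha$.

\emph{Proof of (iii).} Choose $n\ge0$ with $2h_{n+1}\le h<2h_{n+2}$. We may
assume that $t$ belongs to nodes $A\supset B$ of levels $n$ and $n+1$. The
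cell of level $n$ containing $t$ has mass at least $m_n>e^{-h}$, so it is not
contained in $U$. If $A$ were inactive, this cell would have diameter at most
$2(2h_n^{-5})^{1/2}\le h^{-2}$, a contradiction. Hence $A$ is active, and
$\nu(B)\le\omega(B)\le1/b_n$.

Condition on the choices down to level $n+1$. The later choices in different
nodes of this level are independent, and the deletion of bad nodes only
decreases the weights. The conditional expectation of
$\nu(\{t\})\nu(U\setminus B)$ is therefore at most
\[
\omega(B)\mu_B(\{t\})\sum_{B'\ne B}\omega(B')\mu_{B'}(U)
\le\omega(B)\mu_B(\{t\})e^{h_{n+1}-h}.
\]
It follows that
\[
\E[\nu(\{t\})\nu(U)]\le\mu(\{t\})\bigl(b_n^{-1}+e^{-h/2}\bigr)
\le2\mu(\{t\})e^{-\theta h/512}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{m-2}}

\begin{proof}[Proof of Theorem~\ref{m-2}]
We may assume that $\Delta=\diam T>0$. Let $V$ be the maximum of
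$\gamma_\varphi(S)$ over the $(1+\eps)$-ultrametric subsets of $T$. Two-point
sets give $V\ge\Delta$.

Take $\mu$ from the second assertion of Proposition~\ref{prop:measure}, and
omit it from the notation $k_n$ and $a_n$. Let $\nu$ be given by
Theorem~\ref{thm:random}. By (ii) and the Cauchy--Schwarz inequality,
\[
\int I_\mu\,d\mu\le\E\int I_\mu\,d\nu+\sqrt\beta\,\|I_\mu\|_{L^2(\mu)}.
\]
If $\beta=\beta(r)$ is small enough, Proposition~\ref{prop:measure} gives
\begin{equation}\label{eq:reduce}
\gamma_\varphi(T)\lesssim_r\Delta+\E\int I_\mu\,d\nu.
\end{equation}

Choose an integer $p\ge1$ with $2^p\asymp_r\eps^{-2}$, so large that
Theorem~\ref{thm:random}(iii) applies with $h=2^{m+p}\log2$ for all $m\ge1$
and gives the bound $\mu(\{t\})N_m^{-4}$. For the first assertion of the
theorem put $i=0$. For the second, let $i$ be the largest integer with
$r^{2i}\le2^p$. Put $\zeta=r^{-i}$. In both cases
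$\varphi_{j+i}\le2^p\varphi_j$, and
\begin{equation}\label{eq:initial}
a_n\le r\zeta\Delta\quad(n\ge p),\qquad
\sum_{n\le p}2^na_n\lesssim_r2^p\zeta\Delta.
\end{equation}
In the second case the last bound follows from
$a_n\lesssim_r2^{-n/2}\Delta$.

For each possible non-empty support $S$ of $\nu$, fix an admissible sequence
of partitions of $S$ with
\[
\sum_{m\ge1}2^mr^{-j_m(A_m(t))}\le2V,\qquad t\in S.
\]
Let $m\ge1$ and $n=m+p$. Call $t\in S$ \emph{exceptional} if
\[
a_n(t)>\zeta r^{-j_m(A_m(t))}\qquad\text{and}\qquad
a_n(t)>r\zeta\Delta4^{-m}.
\]
For a point satisfying the second inequality, put
$U_t=\B_{k_n(t)+1}(t,2^n)$. This set is not random, and $\mu(U_t)<N_n^{-1}$.
By \eqref{eq:compatible}, it contains the points of $T$ within distance
$\zeta\Delta4^{-m}\ge\Delta(2^n\log2)^{-2}$ of $t$. Hence
\begin{equation}\label{eq:palm}
\E[\nu(\{t\})\nu(U_t)]\le\mu(\{t\})N_m^{-4}.
\end{equation}

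If $t$ is exceptional, then $k_n(t)+1\le j_m(A_m(t))+i$, so
$A_m(t)\subset U_t$. The points with $\nu(A_m(t))\le N_m^{-2}$ have
$\nu$-measure at most $N_m^{-1}$. Every other exceptional point has
$\nu(U_t)>N_m^{-2}$. By \eqref{eq:palm}, the expected $\nu$-measure of these
points is at most $N_m^{-2}$. Therefore
\[
\E\int a_n\,d\nu\le\zeta\,\E\int r^{-j_m(A_m(t))}\,d\nu(t)
+r\zeta\Delta\bigl(4^{-m}+2N_m^{-1}\bigr).
\]
Multiply by $2^n$ and sum over $m\ge1$. With \eqref{eq:reduce} and
\eqref{eq:initial}, this gives
\[
\gamma_\varphi(T)\lesssim_r2^p\zeta V.
\]
The factor $2^p\zeta$ is of order $\eps^{-2}$ in the first case and of order
$\eps^{-1}$ in the second.
\end{proof}

\section{Examples of Theorem~\ref{m-2}}\label{sec:examples}

We prove Theorem~\ref{m-3}. By passing to a subset which keeps half of
$s_X(T)$, we may assume that $T$ is finite.

\subsection{Gaussian and Bernoulli processes}

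Take $r=4$. For Gaussian and Bernoulli variables respectively, put
\[
\varphi_j(s,t)=r^{2j}\|s-t\|^2,\qquad
\varphi_j(s,t)=\sum_{i\ge1}\min\bigl(r^{2j}(s_i-t_i)^2,1\bigr).
\]
Both families are compatible and satisfy $\varphi_{j+1}\le r^2\varphi_j$. In
both cases
\begin{equation}\label{eq:characterization}
s_X(S)\asymp\gamma_\varphi(S)\qquad\text{for all finite }S\subset\ell^2.
\end{equation}
These are the majorizing-measure theorem \cite{tala} and the partition form of
the Bednorz--Lata{\l}a theorem \cite{bl,talab}; see \cite[Section~2]{hww} for
this formulation. The second assertion of Theorem~\ref{m-3} follows from
Theorem~\ref{m-2}.

In the Gaussian case the result has the following form.

\begin{corollary}
Let $(G_t)_{t\in T}$ be a centered Gaussian process with finite expected
supremum. There are a finite set $S\subset T$ and a Gaussian branching random
walk $(Z_t)_{t\in S}$, with the same variance at all leaves, such that
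\[
\E\sup_{t\in S}G_t\gtrsim\eps\,\E\sup_{t\in T}G_t
\]
and
\[
\|G_s-G_t\|_2\le\|Z_s-Z_t\|_2\le(1+\eps)\|G_s-G_t\|_2,\qquad s,t\in S.
\]
\end{corollary}

\begin{proof}
Every finite centered Gaussian family is a canonical process. Take $S$ from
Theorem~\ref{m-3}, with its ultrametric $\rho$. The $\rho$-balls form a tree.
To each ball $B\ne S$, with parent $A$, attach an independent centered Gaussian
variable of variance
$\frac12\bigl((\diam_\rho A)^2-(\diam_\rho B)^2\bigr)$. Let $Z_t$ be the sum of
these variables over the balls containing $t$. Then
$\|Z_s-Z_t\|_2=\rho(s,t)$.
\end{proof}

\subsection{Canonical processes with log-concave tails}

Put
\[
c_i=\sup\{u\ge0:\Pp(|X_i|\ge u)\ge e^{-1}\}.
\]
Since the tails are log-concave and the variances are one,
$1/L\le c_i\le\sqrt e$. We use Theorem~1.2 of the preprint \cite{hww2}. It
provides non-decreasing functions $\Psi_i$, with $\Psi_i(x)=x^2/4$ for
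$0\le x\le2$, such that \eqref{eq:characterization} holds with universal
constants for $r=8$ and
\[
\varphi_j(s,t)=\sum_{i\ge1}\Psi_i\bigl(r^jc_i|s_i-t_i|\bigr).
\]
In that statement the diameter is computed with the weights $c_i$, which
changes it only by a constant factor. The indices there are also required to
be non-decreasing along branches, and finite except on singletons. Our indices
$j_n(A_n(t))$ are non-decreasing, and truncating them at $J+n$ for large $J$
has arbitrarily small cost.

Monotonicity of $\Psi_i$ and the inequality
$|s_i-t_i|\le2\max(|s_i-u_i|,|u_i-t_i|)$ give \eqref{eq:family}. If
$\|s-t\|\le r^{-j}$, then $\varphi_j(s,t)\le e/4$, which gives
\eqref{eq:compatible}. Theorem~\ref{m-2} now yields the first assertion of
Theorem~\ref{m-3}. This is the only place where \cite{hww2} is used.

\section{Random subsets of the cube and the proof of Theorem~\ref{m-4}}
\label{sec:sharp}

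For almost equilateral subsets of $\mathbb R^d$, Alon's rank bound \cite{alon}
gives an exponent of order $\eps^2\log(1/\eps)d$. For a random subset of the
cube we remove the logarithm and treat all almost ultrametric subsets. The key
estimate is a large-deviation counterpart of the anticoncentration of inner
products studied by Chakrabarti and Regev \cite{cr}. Let $\pi$ be the uniform
probability measure on $\{-1,1\}^d$.

\begin{lemma}\label{lem:anti}
Let $d^{-1/2}\le\delta\le10^{-3}$. Let $x$ and $y$ be independent and uniform
on sets $A,B\subset\{-1,1\}^d$ with $\pi(A),\pi(B)\ge e^{-d/8}$. Then, for
every function $f:B\to\mathbb R$,
\[
\Pp\bigl(|\langle x,y\rangle-f(y)|>\delta d\bigr)\ge e^{-L\delta^2d}.
\]
\end{lemma}

\begin{proof}
Put $\xi=\langle x,y\rangle-f(y)$. For $0<u\le\pi/4$,
\[
e^{\mathrm iu\langle x,y\rangle}
=\cos^du\prod_{k\le d}(1+\mathrm i\tan u\;x_ky_k).
\]
Apply Theorem~\ref{thm:beckner} with $p=\cos^{-2}u$ to the function
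$\mathbf 1_A$, and integrate against $\mathbf 1_Be^{-\mathrm iuf}$. We obtain
\begin{equation}\label{eq:fourier}
|\E e^{\mathrm iu\xi}|\le\cos^du\,\bigl(\pi(A)\pi(B)\bigr)^{-\sin^2u}
\le e^{-(d/4)\sin^2u}\le e^{-du^2/5}.
\end{equation}

Put $u_0=(10\delta d)^{-1}$, $M=\lceil2000\delta^2d\rceil$ and
$z=e^{\mathrm iu_0\xi}$. Then $2Mu_0\le\pi/4$ and $d(Mu_0)^2/5\ge4M$. Write
\[
1=\sum_{j=0}^{2M}\binom{2M}jz^j(1-z)^{2M-j}.
\]
The terms with $j\ge M$ form a polynomial in $z$ with exponents between $M$
and $2M$. Its coefficients have absolute sum at most $9^M$. By
\eqref{eq:fourier}, its expectation has modulus at most $(9e^{-4})^M\le1/5$.
The sum of the other terms always has modulus at most $9^M$. When
$|\xi|\le\delta d$, we have $|1-z|\le1/10$, and this modulus is at most
$(4/10)^M\le2/5$. Hence $9^M\Pp(|\xi|>\delta d)\ge2/5$.
\end{proof}

The counting in the next proof follows the idea of Kleitman and Winston
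\cite{kw}.

\begin{proof}[Proof of Theorem~\ref{m-4}]
By increasing $L$, we may assume that $\eps\le10^{-4}$. Put $\delta=8\eps$,
and let $d$ be large in terms of $\eps$. Let $q=e^{-L\delta^2d}$ be the bound
in Lemma~\ref{lem:anti}, and put
\[
n=\lfloor e^{d/100}\rfloor,\qquad m=\lceil d/q\rceil.
\]
Let $x_1,\ldots,x_n$ be independent with law $\pi$. We show that, with
probability tending to one, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|\langle x_i,x_j\rangle|\le d/2$ for $i\ne j$.
\item There are no $x_0\in\{-1,1\}^d$ and disjoint $m$-element index sets
$I,J$ such that $|\langle x_i-x_0,x_j\rangle|\le\delta d$ for all $i\in I$ and
$j\in J$.
\end{enumerate}
Property (a) fails with probability at most $n^2e^{-d/8}$. For (b), fix $x_0$,
$I$ and $J$. Reveal the points indexed by $I$ one at a time. Let $B_k$ be the
set of $y\in\{-1,1\}^d$ such that $|\langle x_i-x_0,y\rangle|\le\delta d$ for
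the first $k$ of them. Suppose that $\pi(B_{k-1})\ge e^{-d/8}$. By
Lemma~\ref{lem:anti}, the points which would remove less than a fraction $q$
of $B_{k-1}$ have $\pi$-measure less than $e^{-d/8}$.

If $\pi(B_m)\ge e^{-d/8}$, then at most $d/(8q)\le m/2$ steps removed a
fraction $q$ or more. This event therefore has probability at most
$2^me^{-dm/16}$. Outside it, the conditional probability that all points
indexed by $J$ lie in $B_m$ is at most $e^{-dm/8}$. Thus (b) fails with
probability at most
\[
2^dn^{2m}2^{m+1}e^{-dm/16},
\]
which tends to zero.

Fix points satisfying (a) and (b). With $e_1,\ldots,e_n$ the coordinate
vectors of $\mathbb R^n$, put
\[
T=\{x_i/\sqrt d:i\le n\},\qquad T'=\{(x_i/\sqrt d,e_i):i\le n\}.
\]
The squared distances are $2-2\langle x_i,x_j\rangle/d$ in $T$ and
$4-2\langle x_i,x_j\rangle/d$ in $T'$. They lie in $[1,5]$.

Let $S$ be a $(1+\eps)$-ultrametric subset of $T$ or $T'$, with ultrametric
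$\rho$, and suppose that $|S|\ge3m$. Take the smallest $\rho$-ball with more
than $2|S|/3$ points. Some union $S_1$ of its maximal proper subballs has
between $|S|/3$ and $2|S|/3$ points. For every $t\in S\setminus S_1$, the
distance $\rho(s,t)$ is the same for all $s\in S_1$. Hence
\[
\bigl|\|s-t\|^2-\|s'-t\|^2\bigr|\le15\eps,\qquad s,s'\in S_1.
\]
This contradicts (b), with $x_0$ corresponding to a point of $S_1$. Therefore
\[
|S|<3m\le n^{L\eps^2}.
\]

For Gaussian or Bernoulli variables and $S\subset T$, we have
$s_X(S)\le\sqrt{2\log|S|}\le L\eps\sqrt d$. The points of $T$ are
$1$-separated and their coordinates have modulus $d^{-1/2}$. The Gaussian and
Bernoulli forms of Sudakov's minoration \cite{talab} give
$s_X(T)\gtrsim\min(\sqrt{\log n},\sqrt d)\gtrsim\sqrt d$.

For symmetric exponential variables, $\|X_t\|_p\le Lp\|t\|$ for $p\ge1$.
Hence $s_X(S)\le L\log(2|S|)\le L\eps^2d$ for $S\subset T'$. Integrating out
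the first $d$ coordinates gives
\[
s_X(T')\ge\E\max_{i\le n}X_{d+i}\gtrsim\log n\gtrsim d.
\]
This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alon} Alon, N. Perturbed identity matrices have high rank: proof and
applications. \emph{Combin. Probab. Comput.} \textbf{18} (2009), 3--15.

\bibitem{ar} Andoni, A. and Razenshteyn, I. Optimal data-dependent hashing for
approximate near neighbors. \emph{Proc. 47th ACM Symposium on Theory of
Computing} (2015), 793--801.

\bibitem{blmn} Bartal, Y., Linial, N., Mendel, M. and Naor, A. On metric
Ramsey-type phenomena. \emph{Ann. of Math.} \textbf{162} (2005), 643--709.

\bibitem{blmn2} Bartal, Y., Linial, N., Mendel, M. and Naor, A. On metric
Ramsey-type dichotomies. \emph{J. London Math. Soc.} \textbf{71} (2005),
289--303.

\bibitem{beckner} Beckner, W. Inequalities in Fourier analysis. \emph{Ann. of
Math.} \textbf{102} (1975), 159--182.

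\bibitem{bl} Bednorz, W. and Lata{\l}a, R. On the boundedness of Bernoulli
processes. \emph{Ann. of Math.} \textbf{180} (2014), 1167--1203.

\bibitem{bm} Bednorz, W. and Martynek, R. The suprema of infinitely divisible
processes. \emph{Ann. Probab.} \textbf{50} (2022), 397--417.

\bibitem{bmm} Bednorz, W., Martynek, R. and Meller, R. An invariant
variational proof for canonical processes with independent symmetric
log-concave tails. arXiv:2609.19982 (2026).

\bibitem{bfm} Bourgain, J., Figiel, T. and Milman, V. On Hilbertian subsets of
finite metric spaces. \emph{Israel J. Math.} \textbf{55} (1986), 147--152.

\bibitem{cr} Chakrabarti, A. and Regev, O. An optimal lower bound on the
communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}
\textbf{41} (2012), 1299--1317.

\bibitem{derrida} Derrida, B. A generalization of the random energy model
which includes correlations between energies. \emph{J. Physique Lett.}
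\textbf{46} (1985), 401--407.

\bibitem{huw} Hu, X., Ulyanov, V. V. and Wang, H. The dual majorizing measure
theorem for canonical processes. arXiv:2512.24576.

\bibitem{hww} Hu, X., Wang, H. and Wu, X. Chaining, tree and measure for some
canonical processes. arXiv:2610.01709 (2026).

\bibitem{hww2} Hu, X., Wang, H. and Wu, X. The decomposition theorem for
canonical processes with log-concave tails. arXiv:2609.24301 (2026).

\bibitem{kw} Kleitman, D. J. and Winston, K. J. On the number of graphs
without 4-cycles. \emph{Discrete Math.} \textbf{41} (1982), 167--172.

\bibitem{lata} Lata{\l}a, R. Sudakov minoration principle and supremum of some
processes. \emph{Geom. Funct. Anal.} \textbf{7} (1997), 936--953.

\bibitem{mattila} Mattila, P. \emph{Geometry of Sets and Measures in Euclidean
Spaces}. Cambridge University Press, 1995.

\bibitem{mn1} Mendel, M. and Naor, A. Ultrametric subsets with large Hausdorff
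dimension. \emph{Invent. Math.} \textbf{192} (2013), 1--54.

\bibitem{mn2} Mendel, M. and Naor, A. Ultrametric skeletons. \emph{Proc. Natl.
Acad. Sci. USA} \textbf{110} (2013), 19256--19262.

\bibitem{tala} Talagrand, M. Regularity of Gaussian processes. \emph{Acta
Math.} \textbf{159} (1987), 99--149.

\bibitem{talab} Talagrand, M. \emph{Upper and Lower Bounds for Stochastic
Processes: Decomposition Theorems}. 2nd ed., Springer, 2021.

\end{thebibliography}

\end{document}
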